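# On the Price of Not Knowing the Number of Switches in Adversarial Dueling Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In adversarial dueling bandits with $K$ arms, the regret against the best arm sequence with $S$ pieces is $\tilde O(\sqrt{SKT})$ when $S$ is known. The need to know $S$ has been removed for multi-armed bandits against an oblivious adversary, and, up to factors of $K$, for dueling bandits whose comparator is a Condorcet winner. We show that it cannot be removed for general preferences, and we determine the loss. For every fixed $K\ge4$, the best bound of the form $\lambda\sqrt{ST}$ that one algorithm can meet for all $S$ has $\lambda=\tilde\Theta(T^{1/10})$. The lower bound uses an oblivious adversary and also excludes every bound of the form $\tilde O(\sqrt{ST}+T^{1-\alpha})$. It rests on the nonnegativity of regret against a slowly moving equilibrium, an idea from the theory of time-varying games. The matching algorithm has expected regret $\tilde O(K^2\min\{S^{1/2}T^{3/5},S^{1/3}T^{2/3}\})$.

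## 1 Introduction

In a dueling bandit problem, a learner repeatedly picks two of $K$ arms and sees only which one wins [YBKJ12]. Much of the theory assumes that preferences are fixed and that some arm, the *Condorcet winner*, beats all the others. Both assumptions fail easily: tastes drift, and the majority preference of a population can have cycles [DHS+15].

Saha and Gupta [SG22] dispensed with both. For an arbitrary sequence of preferences, their algorithm has regret $\tilde O(\sqrt{SKT})$ against arm sequences with $S$ pieces, which is optimal up to logarithms. Its learning rate, however, depends on $S$. Kleine Buening and Saha [BS23] asked whether near-optimal dynamic regret is possible without such knowledge, and showed that it is when the comparator is a Condorcet winner in every round. For multi-armed bandits with an oblivious adversary, Zhang [Zha26] recently obtained a positive answer with no restriction on the comparator.

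This leaves the general dueling model open. Here the learner plays both sides of a time-varying zero-sum game, so the value of an arm depends on what the learner itself does. *Can one algorithm attain the optimal switching regret for every $S$ under arbitrary preferences, and if not, how much must it lose?*

### 1.1 Our results

We answer this question, up to logarithmic factors, for every fixed $K\ge4$. Let $\rho(S)$ be the worst-case expected regret of an algorithm against the best sequence with $S$ pieces in hindsight. Thus $\rho(1)$ is its static regret.

**A trade-off between static and switching regret.** Every algorithm satisfies
$$\rho(S)=\Omega\big(\min\{ST/\rho(1),\ S^{1/3}T^{2/3}\}\big)$$
(Theorem 3.3), even if it is told $S$. Hence the rate $\sqrt{ST}$ must be exceeded by a factor $\Omega(T^{1/10})$ for some $S$. An additive term $T^{1-\alpha}$ does not help either (Corollary 3.4).

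The proof uses the central idea of Anagnostides, Panageas, Farina and Sandholm [APFS23], who build on Zhang et al. [ZZLZ22]. They take a sequence of equilibria as the comparator. The resulting regret cannot be negative, and it is bounded above in terms of the variation of that sequence. Comparing the two bounds controls a third quantity, which for them is the path length of optimistic gradient descent. We make the same comparison for an *arbitrary* learner, and the quantity we control is its exploration. In our games the equilibrium moves very little, so a learner with small regret explores very little. It then cannot locate the equilibrium, and a switching comparator exploits the error.

**A matching algorithm.** We give an efficient algorithm with
$$\rho(S)=\tilde O\big(K^2\min\{S^{1/2}T^{3/5},\ S^{1/3}T^{2/3}\}\big)$$
for all $S$ at once (Theorem 3.6). To our knowledge, the best earlier guarantee in this model comes from fixing one learning rate $\eta$. For constant $K$ that gives $\tilde O(\min\{T,\eta T+S/\eta\})$, which loses a factor $T^{1/6}$ for the best $\eta$. We reduce the loss to the optimal $T^{1/10}$.

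**Scope.** Our comparator is chosen in hindsight, as is usual for regret in games. The upper bound also covers *pseudo-regret*, in which the comparator is fixed before play, but the lower bound does not. We do not determine the optimal dependence on $K$.

### 1.2 Further related work

Switching regret for multi-armed bandits goes back to Auer et al. [ACFS02]. Marinov and Zimmert [MZ21] showed that an *adaptive* adversary prevents adaptation to an unknown $S$. Against an oblivious adversary, the bandit-over-bandit method [CSZ19] gives $\tilde O(\sqrt{ST}+T^{3/4})$ for constant $K$. Qian and Wei [QW26] attained optimal static and switching regret together for deterministic losses and known $S$, and Zhang [Zha26] treated unknown $S$. In those settings the best comparator does not depend on the learner's actions, so regret and pseudo-regret coincide. Our lower bound therefore separates dueling bandits from multi-armed bandits.

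For dueling bandits, [BS23] proved $\tilde O(K\sqrt{ST})$ regret against a changing Condorcet winner, following work on best-arm switches [AGL22, SK22]. Suk and Agarwal studied transitive preferences [SA23] and Borda-type criteria [SA24]. Jiang et al. [JCX+23] bound the equilibrium gap under bandit feedback in terms of how much the game changes. We place no limit on changes of the preferences; $S$ describes only the comparator.

Our algorithm borrows several devices. Its update combines the multilinear rule of [CMS07], the optimistic bias of [ACFS02], and fixed share [HW98]. Random probes at many scales come from [AGO19, WL21]. Paying for exploration with negative regret, and raising the budget once enough has accumulated, follows [QW26, Zha26]. The new difficulty is that a probe changes the utilities it is trying to measure.

## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$ and use superscripts for time. A number is *dyadic* if it is an integer power of two. The notation $O(\cdot)$ hides absolute constants, and $\tilde O(\cdot)$ also hides powers of $\ln(KT)$.

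**Dueling bandits.** Before play, an adversary fixes skew-symmetric matrices $A^{(1)},\dots,A^{(T)}\in[-1,1]^{K\times K}$. In round $t$ the learner picks arms $i^{(t)},j^{(t)}$, possibly equal. It observes a fresh outcome $o^{(t)}\in\{-1,1\}$ with mean $A^{(t)}(i^{(t)},j^{(t)})$. The learner knows $K$ and $T$. We extend $A(\cdot,\cdot)$ bilinearly to distributions over arms.

**Switching regret.** A sequence $a\in[K]^T$ *has $S$ pieces* if it changes at most $S-1$ times. For $S\in[T]$, define
$$\mathrm{Reg}_S=\max_{a\text{ with }S\text{ pieces}}\ \frac12\sum_{t=1}^T\Big(A^{(t)}(a^{(t)},i^{(t)})+A^{(t)}(a^{(t)},j^{(t)})\Big).$$
By linearity, allowing a distribution on each piece does not change the maximum. For a given algorithm, $\rho(S)$ is the supremum of $\mathbb E[\mathrm{Reg}_S]$ over all matrix sequences. The function $\rho$ is nondecreasing, and the zero matrices show that it is nonnegative.

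**Definition 2.1** (Von Neumann winner [DHS+15]). A distribution $z$ is a *von Neumann winner* of $A$ if $A(z,j)\ge0$ for every arm $j$. Equivalently, $(z,z)$ is a Nash equilibrium of the zero-sum game $A$.

If the matrices are constant on each of $S$ intervals, a small $\mathrm{Reg}_S$ certifies that the empirical play on a typical interval is an approximate von Neumann winner. Pseudo-regret gives no such certificate.

## 3 Adapting to the number of switches

Section 3.1 presents the lower bound and Section 3.2 the algorithm. Proofs not given here are in Appendix A.

### 3.1 The lower bound

It suffices to treat $K=4$, since further arms can be copies of arm 1. Call arms $1,2$ *incumbents* and arms $3,4$ *challengers*. Set $\chi(1)=\chi(3)=1$ and $\chi(2)=\chi(4)=-1$.

Fix $\epsilon\in(0,1/4]$. For $\sigma\in\{-1,0,1\}$, let $A_\sigma$ be the skew-symmetric matrix that vanishes within each group and has
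$$A_\sigma(c,i)=\chi(c)\Big(\frac{\chi(i)}4-\sigma\epsilon\Big)-\epsilon\,\mathbb 1\{\sigma=0\}\qquad(c\in\{3,4\},\ i\in\{1,2\}).$$
Its entries lie in $[-1/2,1/2]$. Divide time into $S$ blocks of length $L=\lfloor T/S\rfloor$, using the zero matrix in any leftover rounds. Block $h$ uses $A_{\sigma_h}$. The $\sigma_h$ are drawn independently before play, and equal $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$.

Let $M_h$ be half the number of challenger pulls in block $h$. Substituting in the definition of $A_\sigma$ gives the following.

**Property 3.1.** *The distribution $z_\sigma=(\frac12+2\sigma\epsilon,\ \frac12-2\sigma\epsilon,\ 0,\ 0)$ satisfies*
$$A_\sigma(z_\sigma,j)=\epsilon\,\mathbb 1\{\sigma=0\text{ and }j\text{ is a challenger}\}.$$
*In particular, it is a von Neumann winner, and the regret against the sequence $(z_{\sigma_h})_h$ equals $\epsilon\sum_{h:\sigma_h=0}M_h$.*

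Against this comparator no round contributes a negative amount, so the cost of exploration is never recovered. The comparator also varies little, which bounds that cost.

**Lemma 3.2.** *Let $m_h=\mathbb E[M_h\mid\sigma_h=0]$. Then $\frac\epsilon2\sum_{h=1}^S m_h\le\rho(1)+4\epsilon\rho(S)$.*

*Proof.* Write $z_\sigma=(1-4\epsilon)z_0+4\epsilon y_\sigma$, where $y_1$ is arm 1, $y_{-1}$ is arm 2, and $y_0=z_0$. The regret against $(z_{\sigma_h})_h$ is then at most $(1-4\epsilon)\mathrm{Reg}_1+4\epsilon\,\mathrm{Reg}_S$. Take expectations and apply Property 3.1. ∎

A learner with $m_h\ll\epsilon^{-2}$ cannot identify $\sigma_h$. When $\sigma_h\ne0$, one of the challengers then beats its play by about $\epsilon$ per round. This yields the trade-off.

**Theorem 3.3.** *For $K\ge4$, every algorithm and every $S\in[T]$ satisfy*
$$\frac{\rho(1)\rho(S)}{T}+\frac{\rho(S)^3}{T^2}\ \ge\ 2^{-30}S.\tag{1}$$

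**Corollary 3.4.** *Fix $K\ge4$.*

1. *If $\rho(S)\le\lambda\sqrt{ST}$ for all $S$, then $\lambda=\Omega(T^{1/10})$.*
2. *For no constant $\alpha>0$ can an algorithm have $\rho(S)=\tilde O(\sqrt{ST}+T^{1-\alpha})$ for all $S$.*

#### 3.1.1 Beyond dueling bandits

The obstruction also applies to self-play. Suppose two players face an oblivious sequence of $2\times3$ zero-sum games and observe one $\pm1$ sample of the selected entry per round. They may share all information and randomness.

**Proposition 3.5.** *Inequality (1) holds when $\rho(S)$ is the worst-case expected sum of the two players' regrets against their best $S$-piece action sequences in hindsight.*

### 3.2 A matching algorithm

**Theorem 3.6.** *There is an algorithm, using $O(K\ln T)$ arithmetic operations per round, such that for every $S\in[T]$,*
$$\rho(S)=O\Big(K^2\ln^4(KT)\cdot\min\{S^{1/2}T^{3/5},\ S^{1/3}T^{2/3}\}\Big).$$

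Combining this with Theorem 3.3 gives the answer to our question.

**Corollary 3.7.** *For fixed $K\ge4$, the least $\lambda$ such that one algorithm has $\rho(S)\le\lambda\sqrt{ST}$ for all $S$ is $\tilde\Theta(T^{1/10})$. Among algorithms with $\rho(1)=\tilde O(T^{3/5})$, Theorem 3.6 is optimal up to logarithms at every $S\ge T^{2/5}$.*

**Epochs and accounts.** Let $\ell=10\ln(KT)$, and let $Q$ be the least dyadic number that is at least $200K\ell$. The algorithm runs in epochs, each with a dyadic parameter $\gamma$. Initially $\gamma\in[T^{-1/5},2T^{-1/5})$. If this value exceeds $1/Q$, then $T\le4Q^2T^{3/5}$ and Theorem 3.6 holds for any play. We therefore assume $\gamma\le1/Q$.

Within an epoch, put $\Lambda=Q\gamma^{-3}$ and call the dyadic numbers in $[\gamma,1/Q]$ *scales*. An *account* is a vector $x\in\mathbb R_{>0}^K$ with a rate $\eta$ and a cap $c$. There are three kinds.

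| Account | Cap | Rate | When it is live |
|---|---|---|---|
| The anchor | $1$ | $1/\Lambda$ | the whole epoch |
| One tracker for each scale $c$ | $c$ | $1/(c\Lambda)$ | the whole epoch |
| Probes of each scale $\epsilon$ | $\epsilon$ | $\epsilon^2$ | one block of length $\epsilon^{-3}$ |

For each scale $\epsilon$, lay out $\lceil T\epsilon^3\rceil$ consecutive blocks of length $\epsilon^{-3}$ from the start of the epoch. Each block has an independent coin with heads probability $\gamma^2/\epsilon^2$. The coin is consulted when the block begins, and heads starts a fresh probe for that block.

The anchor starts at the uniform distribution. Every other account starts with all coordinates equal to $\eta^2$. We call the anchor and the trackers *slow*.

**One round.** Form
$$y^{(t)}=\sum_{\text{live accounts}}\big(x^{(t)}+4\eta\mathbf 1\big),\qquad p^{(t)}=y^{(t)}/\|y^{(t)}\|_1.$$
Draw $i^{(t)},j^{(t)}$ independently from $p^{(t)}$, observe $o^{(t)}$, and set
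$$\hat g^{(t)}(a)=\frac{o^{(t)}\,\mathbb 1\{i^{(t)}=a\}}{p^{(t)}(a)},\qquad r^{(t)}_\eta(a)=1+\eta\hat g^{(t)}(a)+\frac{4\eta^2}{p^{(t)}(a)}.$$
Every live account computes $\tilde x(a)=x^{(t)}(a)\,r_\eta^{(t)}(a)+\eta^2$ and is updated as follows.

- The anchor is normalized: $x^{(t+1)}=\tilde x/Z^{(t)}$, where $Z^{(t)}=\|\tilde x\|_1$.
- Every other account is truncated: $x^{(t+1)}(a)=\min\{c,\tilde x(a)\}$. Its *overflow* is $v^{(t)}(a)=(\tilde x(a)-x^{(t+1)}(a))/\eta$.

Let $V$ be the total overflow of the epoch. If $V\ge Q^2\gamma^2T$ and $\gamma<1/Q$, discard all accounts, double $\gamma$, and start a new epoch.

**The three guarantees.** Put $g^{(t)}=A^{(t)}p^{(t)}$, the conditional mean of $\hat g^{(t)}$. For a given epoch, let $R_S$ be the maximum of $\sum_t g^{(t)}(a^{(t)})$ over sequences with $S$ pieces, with the sum restricted to the epoch. An epoch that is never reached counts as empty. The next two lemmas hold on an event $\mathcal G$ of probability at least $1-T^{-3}$, defined in Lemma A.2.

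The first says that an arm cannot do well for long without causing overflow.

**Lemma 3.8.** *On $\mathcal G$, if a tracker or probe is live throughout an interval $I$, then for every arm $a$,*
$$\sum_{t\in I}g^{(t)}(a)\le\frac{2\ell}\eta+\frac1c\sum_{t\in I}v^{(t)}(a).$$
*In particular, $R_S\le2S\ell c\Lambda+V/c$ for every scale $c$.*

The second says that overflow is negative regret against comparators with few pieces. This pays for the next epoch.

**Lemma 3.9.** *On $\mathcal G$, $R_S\le2S\ell\Lambda+Q\gamma^2T-V$.*

The third extends the guarantee of a probe to the blocks that were not probed. It is the only step that uses obliviousness.

**Lemma 3.10.** *For every scale $\epsilon$, $\ \mathbb E[\max\{R_S,0\}]=O(Q^2\epsilon T+\ell S/\epsilon^2)$.*

To prove it, we freeze the slow accounts at the start of each block, which makes the resulting utilities independent of that block's coin. The error from freezing is controlled by the path length of the slow accounts. Because cap times rate equals $1/\Lambda$ for each of them, this error is in turn a small multiple of the regret we are bounding, plus terms we can afford.

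## 4 Conclusions and future work

For general preferences and any fixed $K\ge4$, not knowing the number of switches costs a factor $\tilde\Theta(T^{1/10})$, even against an oblivious adversary. The dependence on $K$ remains open, and our lower bound does not cover $K\le3$. It also remains to decide whether pseudo-regret admits the rate $\sqrt{ST}$ for all $S$. Our instance does not settle this, since the challenger that exploits a block is chosen after seeing the learner's play.

## A Omitted proofs

### A.1 Proofs from Section 3.1

Let $Y_h$ be the sum of $\chi(i)/8$ over all incumbent pulls $i$ in block $h$. If $\sigma_h\ne0$, the regret on this block against challenger $c$ is $\chi(c)\big(Y_h-\sigma_h\epsilon(L-M_h)\big)$. If $\sigma_h=0$, the regret against $z_0$ is nonnegative. Choosing the comparator block by block gives
$$\mathrm{Reg}_S\ge\sum_{h=1}^S X_h,\qquad X_h=\mathbb 1\{\sigma_h\ne0\}\,\big|Y_h-\sigma_h\epsilon(L-M_h)\big|.\tag{2}$$

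**Lemma A.1.** *Let $n=\min\{1/(384\epsilon^2),\,L/8\}$. If $m_h\le n$, then $\mathbb E[X_h]\ge\epsilon L/16$.*

*Proof.* Let $\mathbb P_\sigma$ be the joint law, given $\sigma_h=\sigma$, of the other blocks' parameters and the history up to the end of block $h$. Fix $\sigma\in\{-1,1\}$.

Under $\mathbb P_0$ and $\mathbb P_\sigma$, the outcome laws differ only in rounds of block $h$ that pair a challenger with an incumbent. There are at most $2M_h$ such rounds. In each, the two means $\mu,\mu'\in[-1/2,1/2]$ differ by at most $2\epsilon$. The KL divergence of the outcomes is at most their $\chi^2$ divergence, which is $(\mu-\mu')^2/(1-\mu'^2)\le6\epsilon^2$. By the chain rule,
$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_\sigma)\le12\epsilon^2m_h\le1/32.$$
By Pinsker's inequality, the total variation distance is at most $1/8$.

Let $F_\sigma=\{M_h\le L/2,\ \sigma Y_h\le0\}$. Markov's inequality gives
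$$\mathbb P_0(F_1)+\mathbb P_0(F_{-1})\ge\mathbb P_0(M_h\le L/2)\ge3/4.$$
Hence $\mathbb P_1(F_1)+\mathbb P_{-1}(F_{-1})\ge1/2$. When $\sigma_h=\sigma$ and $F_\sigma$ occurs, $X_h\ge\epsilon L/2$. Each sign has probability $1/4$, and the claim follows. ∎

*Proof of Theorem 3.3.* If $\rho(S)\ge T/1024$, the second term of (1) is at least $2^{-30}T\ge2^{-30}S$. Otherwise take any $r\in(\rho(S),T/1024]$ and put $\epsilon=256r/T\le1/4$. Note that $SL\ge T/2$.

Suppose at least half the blocks had $m_h\le n$. Then (2) and Lemma A.1 would give $\rho(S)\ge\epsilon SL/32\ge4r$, a contradiction. So $\sum_hm_h\ge Sn/2$, and Lemma 3.2 yields
$$\frac{\epsilon Sn}4\le\rho(1)+4\epsilon r\le2r.$$
If $n=L/8$, the left side is at least $4r$, which is impossible. Thus $n=1/(384\epsilon^2)$, and multiplying the first inequality by $\epsilon$ gives
$$\frac S{1536}\le\epsilon\rho(1)+4\epsilon^2r=2^8\,\frac{\rho(1)r}T+2^{18}\,\frac{r^3}{T^2}.$$
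Letting $r$ decrease to $\rho(S)$ proves (1). ∎

*Proof of Corollary 3.4.* For the first item, take $S=\lceil T^{2/5}\rceil$ and write $\mu=\lambda T^{-1/10}$. Dividing (1) by $S$ gives $\mu^2+\sqrt2\,\mu^3\ge2^{-30}$.

For the second, we may assume $\alpha\le1/2$. At $S=\lceil T^{1-\alpha}\rceil$, the left side of (1) would be $\tilde O(T^{1-3\alpha/2})=o(S)$. ∎

*Proof of Proposition 3.5.* The minimizer has actions $1,2$, and the maximizer has actions $0,3,4$. The payoff is $B_\sigma(i,0)=0$ and $B_\sigma(i,c)=A_\sigma(c,i)$ for $c\in\{3,4\}$. When $(i,c)$ is played, the two regrets against a pair $(i',c')$ add up to $B_\sigma(i,c')-B_\sigma(i',c)$.

Let $M_h$ count the rounds of block $h$ with $c\ne0$, and let $Y_h$ be the sum of $\chi(i)/4$ over the block. The pair $(z_{\sigma_h},0)$ gives regret $\epsilon M_h\mathbb 1\{\sigma_h=0\}$, so Lemma 3.2 holds. For $\sigma_h\ne0$, pairing $z_{\sigma_h}$ with the better challenger gives regret $|Y_h-\sigma_h\epsilon L|$, which is at least $\epsilon L$ on $F_{\sigma_h}$. Only the $M_h$ rounds with $c\ne0$ carry information about $\sigma_h$. The proofs of Lemma A.1 and Theorem 3.3 now apply unchanged. ∎

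### A.2 Proofs from Section 3.2

#### A.2.1 Basic bounds and concentration

Write $m^{(t)}$ for the anchor, $q^{(t)}$ for the sum of the slow accounts, and $b^{(t)}$ for the sum of all live accounts. Put $w^{(t)}=y^{(t)}-q^{(t)}\ge0$. We drop the time index when it is clear. Skew-symmetry gives
$$\langle y,g\rangle=0.\tag{3}$$

All rates are dyadic and lie in $[1/T,1/16]$. Each slow rate is at most $\gamma^2/Q$, and the slow rates sum to at most $2\gamma^2/Q$. All live rates sum to at most $4/Q^2$, and the scales sum to at most $2/Q$. It follows that $1\le\|y\|_1\le2$, so every live account satisfies
$$p(a)\ge y(a)/2\ge x(a)/2+2\eta.\tag{4}$$
In particular, $r_\eta(a)\ge1/2$, and
$$x(a)\hat g(a)\ \le\ \frac{\tilde x(a)-x(a)}\eta\ \le\ x(a)\hat g(a)+9\eta.\tag{5}$$
By (4) and (5), the total overflow of one round is at most $2+36K/Q^2\le3$. Hence every epoch, including one with $\gamma=1/Q$, satisfies
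$$V\le4Q^2\gamma^2T.\tag{6}$$

For the anchor, put $u=\eta\langle m,\hat g\rangle$, so that $|u|\le2\eta$. Since $1\le\sum_am(a)/p(a)\le2K$, we have $1+u+u^2\le Z\le1+u+9K\eta^2$. Therefore
$$\langle m,\hat g\rangle\ \le\ \Lambda\ln Z\ \le\ \langle m,\hat g\rangle+9K/\Lambda.\tag{7}$$
In particular $Z\le2$. Every coordinate of every account thus lies in $[\eta^2/2,1]\subseteq[e^{-\ell},1]$.

**Lemma A.2.** *There is an event $\mathcal G$ of probability at least $1-T^{-3}$ on which the following hold for all intervals $I\subseteq[T]$ and all arms $a$.*

1. *If $\eta\in[1/T,1/16]$ is dyadic and $p(a)\ge2\eta$ on $I$, then $\sum_I\ln r_\eta(a)\ge\eta\sum_Ig(a)-\ell$.*
2. *If $p(a)\ge h>0$ on $I$, then $\sum_I(\hat g(a)-g(a))\le3\sqrt{|I|\ell/h}+2\ell/h$.*
3. *Both $|\sum_I\langle q,\hat g-g\rangle|$ and $|\sum_I\langle b,\hat g-g\rangle|$ are at most $3\sqrt{|I|\ell}$.*
4. *$\frac12\sum_I\big(A(a,i)+A(a,j)\big)\le\sum_Ig(a)+2\sqrt{|I|\ell}$.*
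5. *In every epoch, at most $4\gamma^2\epsilon T+\ell$ probes of each scale $\epsilon$ are started.*

*Proof.* Given the past, $\hat g(a)$ has mean $g(a)$ and second moment $1/p(a)$.

For item 1, consider a round with $p(a)\ge2\eta$. Put $d=4\eta^2/p(a)\le2\eta$ and $u=\eta\hat g(a)+d\ge-1/2$. Then
$$\mathbb E[u^2]\le d/4+2d\eta+d^2\le d/2.$$
Since $1/(1+u)\le1-u+2u^2$, we get $\mathbb E[1/r_\eta(a)]\le1-\eta g(a)\le e^{-\eta g(a)}$. The product of $e^{\eta g(a)}/r_\eta(a)$ over such rounds of $I$ is therefore a supermartingale. By Markov's inequality, it exceeds $e^\ell$ with probability at most $e^{-\ell}$.

For item 2, first let $h\in[1/(2T),1]$ be dyadic and put $\nu=\min\{h,\sqrt{h\ell/|I|}\}$. In a round with $p(a)\ge h$ we have $|\nu\hat g(a)|\le1$, and so $\mathbb E[e^{\nu\hat g(a)}]\le e^{\nu g(a)+\nu^2/h}$. Except with probability $e^{-\ell}$, the sum of $\hat g(a)-g(a)$ over such rounds is at most
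$$\nu|I|/h+\ell/\nu\le2\sqrt{|I|\ell/h}+\ell/h.$$
By (4), $p(a)\ge1/T$ always. A general $h$ can thus be raised to $1/T$ if necessary and then rounded down to a dyadic value.

Items 3 and 4 follow from the Azuma–Hoeffding inequality, because $\langle q,\hat g\rangle$ and $\langle b,\hat g\rangle$ lie in $[-2,2]$. For item 5, the number $X$ of heads is binomial with mean at most $2\gamma^2\epsilon T$, and $\mathbb E[e^X]\le e^{2\mathbb E X}$.

There are $O(KT^2\ln T)$ events, each failing with probability at most $2(KT)^{-10}$. Since $T\ge Q^5$, a union bound completes the proof. ∎

#### A.2.2 Overflow and negative regret

*Proof of Lemma 3.8.* Overflow occurs only when $x^{(t+1)}(a)=c$. Hence
$$x^{(t)}(a)\,r^{(t)}_\eta(a)\le x^{(t+1)}(a)\big(1+\eta v^{(t)}(a)/c\big).$$
Taking logarithms and summing gives $\sum_I\ln r_\eta(a)\le\ell+(\eta/c)\sum_Iv(a)$. The first claim now follows from Lemma A.2(1), which applies by (4). For the second, apply the first to the tracker of scale $c$ on each piece of the comparator. ∎

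*Proof of Lemma 3.9.* The anchor satisfies $m^{(t)}(a)\,r^{(t)}_{1/\Lambda}(a)\le Z^{(t)}m^{(t+1)}(a)$. Arguing as above on each piece and using (7), we get
$$R_S\le2S\ell\Lambda+\sum_t\big(\langle m,\hat g\rangle+9K/\Lambda\big),$$
where the sum runs over the epoch.

For any other account, (5) gives
$$v^{(t)}(a)\le\frac{x^{(t)}(a)-x^{(t+1)}(a)}\eta+x^{(t)}(a)\hat g^{(t)}(a)+9\eta.$$
Such an account never falls below its initial value $\eta^2$, so the first term has a nonpositive sum over its life. Let $\Sigma$ be the sum of the live rates over all rounds of the epoch. Adding these inequalities over all accounts and arms gives
$$R_S+V\le2S\ell\Lambda+\sum_t\langle b,\hat g\rangle+9K\Sigma.$$
By (3), $\sum_t\langle b,g\rangle\le4K\Sigma$. Lemma A.2(3) then yields
$$R_S+V\le2S\ell\Lambda+13K\Sigma+3\sqrt{T\ell}.\tag{8}$$

A probe of scale $\epsilon$ contributes at most $1/\epsilon$ to $\Sigma$. There are fewer than $\ell$ scales, and $1/\gamma\le\gamma^2T$. By Lemma A.2(5),
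$$\Sigma\le\frac{2\gamma^2T}Q+\sum_\epsilon\Big(4\gamma^2T+\frac\ell\epsilon\Big)\le7\ell\gamma^2T.$$
As $\sqrt T\le\gamma^2T$, the last two terms of (8) total at most $94K\ell\gamma^2T\le Q\gamma^2T$. ∎

**Remark A.3.** Run the anchor alone with a dyadic rate $\eta\in[1/T,1/(16K)]$. The proof of (8) and Lemma A.2(4) then give $\rho(S)=\tilde O(S/\eta+K\eta T)$. Thus the known-$S$ rate of [SG22] does hold for regret in hindsight, and the loss in Corollary 3.7 is due to adaptation alone.

#### A.2.3 Path length of the slow accounts

Fix an epoch and a scale $\epsilon$. From here on, write
$$L=\epsilon^{-3},\qquad\pi=\gamma^2/\epsilon^2,\qquad\theta=2\ell/\epsilon^2,\qquad\kappa=\pi\epsilon=\gamma^2/\epsilon.$$
A block of this scale is *started* if its first round belongs to the epoch, and *complete* if all its rounds do. At most one started block is incomplete. At the time just after the epoch, an account has the value given by its last update.

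For vectors $f^{(t)}\in[-1,1]^K$ indexed by a block $B$, define
$$\Psi_B(f)=\max\sum_k\Big(\sum_{t\in I_k}f^{(t)}(a_k)-\theta\Big).$$
The maximum is over all families, possibly empty, of disjoint intervals $I_k\subseteq B$ with arms $a_k$. Directly from the definition,
$$0\le\Psi_B(f)\le L,\qquad|\Psi_B(f)-\Psi_B(f')|\le\sum_{t\in B}\|f^{(t)}-f'^{(t)}\|_\infty.\tag{9}$$
For a complete block, let $E_B=\Psi_B(g)$, let $V_B$ be the total overflow during $B$, and let $W_B=\sum_{t\in B}\|w^{(t)}\|_1$. Put $\mathcal E=\sum_BE_B$ and $W=\sum_BW_B$, summing over complete blocks.

**Lemma A.4.** *On $\mathcal G$, over any subinterval of a complete block $B$, each coordinate of each slow account increases by at most*
$$U_B=4(E_B+V_B+W_B)/\Lambda+3\kappa.$$

*Proof.* Fix a slow account and an arm $a$, and write $x^{(t)}$ for that coordinate. Recall that $c\eta=1/\Lambda$. For a tracker, set $N=0$. For the anchor, let $N\ge0$ be the maximum of $-\sum_I\ln Z$ over possibly empty intervals $I\subseteq B$.

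Suppose that $[s,t-1]\subseteq B$ and $x^{(t)}>x^{(s)}$. Put $h=\max\{x^{(s)},x^{(t)}/2\}$, and let $u$ be the last time in $[s,t-1]$ with $x^{(u)}\le h$. By (4), (5) and (7), a coordinate increases by at most $5\eta$ in one round. Hence
$$x^{(t)}-x^{(s)}\le2\big(x^{(t)}-h\big)\le10\eta+2\big(x^{(t)}-x^{(u+1)}\big).$$

On $I=[u+1,t-1]$ the coordinate exceeds $h$, so $p(a)\ge h/2$ there. Also $\sum_Ig(a)\le E_B+\theta$. The update rule and Lemma A.2(2) give
$$\ln\frac{x^{(t)}}{x^{(u+1)}}\le\eta\sum_I\hat g(a)+\frac{9\eta^2L}h+N\le\eta\Big(E_B+\theta+3\sqrt{\frac{2L\ell}h}+\frac{4\ell+9\eta L}h\Big)+N.$$
Now use $x^{(t)}-x^{(u+1)}\le x^{(t)}\ln(x^{(t)}/x^{(u+1)})$ and $x^{(t)}\le\min\{c,2h\}$ to obtain
$$x^{(t)}-x^{(u+1)}\le\frac{E_B+\theta}\Lambda+6\eta\sqrt{cL\ell}+8\eta\ell+18\eta^2L+N.$$
We have $\eta\le\gamma^2/Q$, $c\eta=\gamma^3/Q$ and $\gamma\le\epsilon$. So each of $\theta/\Lambda$, $\eta\sqrt{cL\ell}$, $\eta\ell$ and $\eta^2L$ is at most $\kappa\ell/Q$. Since $78\ell\le Q$, we conclude that
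$$x^{(t)}-x^{(s)}\le2E_B/\Lambda+\kappa+2N.\tag{10}$$
This proves the lemma for trackers.

It remains to bound $N$ for the anchor. Fix an interval $I\subseteq B$. By (3), $-\langle q,g\rangle\le\|w\|_1$. Using (7) and Lemma A.2(3),
$$-\Lambda\sum_I\ln Z\le-\sum_I\langle m,\hat g\rangle\le\sum_{\text{trackers}}\sum_I\langle x,\hat g\rangle+W_B+3\sqrt{L\ell}.$$
By (5) and (10), each coordinate of the tracker of scale $c$ satisfies
$$\sum_Ix(a)\hat g(a)\le c\Lambda\,(2E_B/\Lambda+\kappa)+\sum_Iv(a).$$
Finally, $K\sum_cc\le1/2$ and $3\sqrt{L\ell}/\Lambda\le\kappa/2$. Therefore $N\le(E_B+V_B+W_B)/\Lambda+\kappa$. Substituting into (10) finishes the proof. ∎

Let $q_B$ be the value of $q^{(t)}$ in the first round of $B$, and define
$$H=2\sum_{B\text{ complete}}\ \sum_{t\in B}\|q^{(t)}-q_B\|_1.$$

**Lemma A.5.** *On $\mathcal G$, $\ 2H/\pi\le\frac16(\mathcal E+V+W)+24K\ell\epsilon T+8\gamma^{-3}$.*

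*Proof.* Let $B=[s,e-1]$ be complete, let $t\in B$, and let $x$ be a slow coordinate. By Lemma A.4, each of $x^{(t)}-x^{(s)}$, $x^{(e)}-x^{(t)}$ and $x^{(e)}-x^{(s)}$ is at most $U_B$. Hence
$$|x^{(t)}-x^{(s)}|\le2U_B+x^{(s)}-x^{(e)}.$$
The last two terms telescope over blocks. There are at most $K\ell$ slow coordinates, and their initial values sum to at most 2. Thus
$$H\le4LK\ell\sum_BU_B+4L.$$
There are at most $T/L$ complete blocks, and $L/\pi\le\gamma^{-3}=\Lambda/Q$. So
$$\frac{2H}\pi\le\frac{32K\ell}Q(\mathcal E+V+W)+24K\ell\epsilon T+8\gamma^{-3},$$
and $32K\ell/Q\le1/6$. ∎

#### A.2.4 From probed blocks to all blocks

*Proof of Lemma 3.10.* Set $A^{(t)}=0$ for $t>T$. For a started block $B$, define the frozen utilities and their score by
$$\bar g^{(t)}=A^{(t)}q_B/\|q_B\|_1\quad(t\in B),\qquad\bar E_B=\Psi_B(\bar g).$$
Let $\xi_B\in\{0,1\}$ be the coin of $B$. The matrices are fixed in advance, so the history before $B$ determines whether $B$ is started and, if so, the value of $\bar E_B$. This history is independent of $\xi_B$. Therefore
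$$\mathbb E\sum_{B\text{ started}}\bar E_B=\frac1\pi\,\mathbb E\sum_{B\text{ started}}\xi_B\bar E_B.\tag{11}$$

Since $\|y^{(t)}\|_1\ge1$, every round of a complete block satisfies
$$\|g^{(t)}-\bar g^{(t)}\|_\infty\le2\|y^{(t)}-q_B\|_1\le2\|q^{(t)}-q_B\|_1+2\|w^{(t)}\|_1.$$
By (9), it follows that
$$\mathcal E\le\sum_{B\text{ started}}\bar E_B+H+2W.\tag{12}$$
On $\mathcal G$, Lemma 3.8 gives $E_B\le V_B/\epsilon$ for every complete block with $\xi_B=1$. Using (9) again, on $\mathcal G$ we have
$$\sum_{B\text{ started}}\xi_B\bar E_B\le\frac V\epsilon+H+2\sum_{B\text{ complete}}\xi_BW_B+L.\tag{13}$$

Next we bound the terms involving $w$. In every round of the epoch,
$$\|w^{(t)}\|_1\le\frac{8K\gamma^2}Q+2K\sum_{\epsilon'}\epsilon'\,\mathbb 1\{\text{the scale-}\epsilon'\text{ block containing }t\text{ has heads}\}.$$
The right side depends only on the epoch's coins and on the offset of $t$ from its start. It is defined for all $T$ offsets, whether or not the epoch lasts that long. Since $\sum_{\epsilon'}\gamma^2/\epsilon'\le2\gamma$, its mean is at most $5K\gamma$. Conditioned on heads at scale $\epsilon$, its mean is at most $7K\epsilon$. Summing over offsets gives
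$$\mathbb E[W]\le5K\gamma T,\qquad\mathbb E\sum_{B\text{ complete}}\xi_BW_B\le7\pi K\epsilon T.\tag{14}$$

By (6), $V/(\pi\epsilon)\le4Q^2\epsilon T$. Also $\gamma^{-3}\le\gamma^2T\le\epsilon T$. Both $H$ and $\sum_B\bar E_B$ are always $O(T)$, and $1/\pi\le T$, so the complement of $\mathcal G$ contributes $O(1)$ to the expectations. Combining (11)–(14) with Lemma A.5 gives
$$\mathbb E[\mathcal E]\le\tfrac16\,\mathbb E[\mathcal E]+O(Q^2\epsilon T),$$
and hence $\mathbb E[\mathcal E]=O(Q^2\epsilon T)$.

Finally, the complete blocks cut a comparator with $S$ pieces into at most $S+T/L$ intervals. Thus
$$\max\{R_S,0\}\le\mathcal E+\theta(S+T/L)+L.$$
Since $\theta T/L=2\ell\epsilon T$ and $L\le\epsilon T$, the lemma follows. ∎

#### A.2.5 Proof of Theorem 3.6

At most $O(\ln T)$ accounts are live at once, which gives the running time.

Fix $S$ and put $\Phi=\min\{S^{1/2}T^{3/5},\,S^{1/3}T^{2/3}\}$. Since $S\le T$, both $\sqrt{ST}$ and $S^{2/5}T^{3/5}$ are at most $\Phi$. On $\mathcal G$, Lemma A.2(4) and the Cauchy–Schwarz inequality give
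$$\mathrm{Reg}_S\le2\sqrt{ST\ell}+\sum_{\text{epochs}}R_S.$$
There are at most $\ell$ possible epochs. We divide them into three groups according to $\gamma$.

*Epochs with $\gamma^3T<S$.* Here $S>T^{2/5}$, so $\Phi=S^{1/3}T^{2/3}$. Let $\epsilon_*=(S/T)^{1/3}>\gamma$.

- If $\epsilon_*>1/Q$, then $R_S\le T\le Q\Phi$.
- Otherwise there is a scale $\epsilon\in(\epsilon_*/2,\epsilon_*]$, and Lemma 3.10 gives $\mathbb E[\max\{R_S,0\}]=O(Q^2\Phi)$.

*Epochs with $\gamma^5T<S\le\gamma^3T$.* Let $c_*=\sqrt{\gamma^5T/S}\in[\gamma,1)$. Since $\gamma\ge\max\{T^{-1/5},(S/T)^{1/3}\}$, we have
$$Sc_*\gamma^{-3}=\gamma^2T/c_*=\sqrt{ST/\gamma}\le\Phi.$$

- If $c_*\le1/Q$, choose a scale $c\in(c_*/2,c_*]$. Lemma 3.8 and (6) give $R_S\le(2\ell Q+8Q^2)\Phi$ on $\mathcal G$.
- Otherwise Lemma 3.9 gives $R_S\le(2\ell Q/c_*+Qc_*)\Phi\le3\ell Q^2\Phi$ on $\mathcal G$.

*Epochs with $S\le\gamma^5T$.* These form a final segment of the run. On $\mathcal G$, Lemma 3.9 gives
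$$R_S\le(2\ell+1)Q\gamma^2T-V\le\tfrac18Q^2\gamma^2T-V.$$
An epoch that is followed by another has $V\ge Q^2\gamma^2T$, so it contributes at most $-\frac78Q^2\gamma^2T$. Its successor has parameter $2\gamma$ and contributes at most $\frac12Q^2\gamma^2T$.

- If the group contains two or more epochs, its total is therefore at most zero.
- If it contains exactly one, that epoch is either the first of the run or follows one with $(\gamma/2)^5T<S$. In both cases $\gamma<2(S/T)^{1/5}$, so it contributes at most $\frac12Q^2S^{2/5}T^{3/5}\le Q^2\Phi$.

The complement of $\mathcal G$ adds at most $T^{-2}$ to the expected regret. Summing over the three groups,
$$\mathbb E[\mathrm{Reg}_S]=O(\ell^2Q^2\Phi)=O\big(K^2\ln^4(KT)\,\Phi\big).\qquad\blacksquare$$
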